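\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\hh}{\mathfrak h}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\begin{document}
\title{Neural networks: how much do large weights help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best exponent of convergence with which feed-forward neural networks with $n$ parameters, depth $n^\theta$ and weights of size $2^{n^\kappa}$ can approximate in $L_p$, $1\le p\le\infty$, a class with given entropy numbers and given type, for example a convex class. Our estimates from below hold for ReLU, tanh, GELU and the other usual activation functions, and they are attained by ReLU and its smooth variants. As the weights grow, the exponent first follows the estimate of Petrova and Wojtaszczyk, then a harmonic mean law, and finally stops improving. When the entropy numbers decay fast enough, the logarithm of the weight bound in their estimate can be replaced by an iterated logarithm.
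\end{abstract}

\section{Introduction}

Three resources limit what a neural network (NN) can represent: its width, its depth, and the size of its parameters. The first two have been compared in many settings. The third is usually either fixed by assumption or left free, and much less is known about what it is worth.

Petrova and Wojtaszczyk \cite{PW}, continuing \cite{JMLR}, treat all three at once. Let $\Sigma(W,\ell,\sigma;w)$ be the set of outputs of a NN with width $W$, depth $\ell$, Lipschitz activation function $\sigma$, and $n$ parameters, each bounded by $w$. For a compact set $\K\subset X$ whose entropy numbers satisfy $\epsilon_k(\K)_X\gtrsim k^{-\alpha}$, they bound the error of approximation by
\begin{equation}\label{PW}
E(\K,\Sigma(W,\ell,\sigma;w))_X\gtrsim [n\ell\log (W(w+1))]^{-\alpha}.
\end{equation}
For $\ell\asymp n^\theta$ and $\log w\asymp n^\kappa$, this allows an error $n^{-r}$ with $r$ as large as $(1+\theta+\kappa)\alpha$. They point out that a bound such as $w\asymp2^n$ might therefore speed up the convergence for every architecture. We ask how much of this gain is real when $\K$ is a unit ball, as most model classes are, and $\sigma$ is one of the activation functions used in practice.

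We answer this question in $L_p$, $1\le p<\infty$, and in the uniform norm ($p=\infty$). The geometry of $\K$ enters through its type $q\in(0,2]$, see \S\ref{type}. One can take $q=1$ for convex classes, $q=2$ for balls of Hilbert spaces, and $q<1$ for balls of $q$-Banach spaces. Let
$$
\beta:=(1/q-1/p)_+ .
$$
We show that the best possible exponent is
\begin{equation}\label{R}
R:=\begin{cases}(1+\theta)\alpha,&\alpha\ge\beta,\\ \min\{R_1,R_2,R_3\},&\alpha<\beta,\end{cases}
\end{equation}
where
$$
R_1:=(1+\theta+\kappa)\alpha,\qquad R_2:=\frac{(1+\theta)(\theta+\kappa)}{\theta/\alpha+\kappa/\beta},\qquad R_3:=\beta+\theta\alpha .
$$
No exponent $r>R$ is possible for a family of activation functions that contains all the usual ones, see Theorem \ref{lower}. Every $r<R$ is attained on a suitable class by ReLU, softplus, GELU and similar functions, see Theorem \ref{upper}.

Thus, large weights can improve the exponent only if $\alpha<\beta$, and then there are three regimes. For $\kappa\le\beta/\alpha-1-\theta$ we have $R=R_1$, and (\ref{PW}) is sharp. From there up to $\kappa=\beta/\alpha$ we have $R=R_2$, which is $1+\theta$ times the harmonic mean of $\alpha$ and $\beta$ with weights $\theta$ and $\kappa$. For larger $\kappa$ we have $R=R_3$, and nothing more is gained. For example, for convex classes in the uniform norm, fixed width and $w=2^n$, the exponent $3\alpha$ allowed by (\ref{PW}) has to be replaced by
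$$
R=3\alpha\quad(\alpha\le\tfrac13),\qquad R=\frac{4\alpha}{1+\alpha}\quad(\tfrac13\le\alpha\le1),\qquad R=2\alpha\quad(\alpha\ge1).
$$
If $\epsilon_k(\K)\asymp k^{-\alpha}$ with $\alpha>\beta$, we also prove that for all $W,\ell$ and $w\ge 2$,
\begin{equation}\label{ll}
E(\K,\Sigma(W,\ell,\sigma;w))\gtrsim [n\ell\log(n\log w)]^{-\alpha},
\end{equation}
see Theorem \ref{loglog}. The dependence on $w$ is exponentially weaker than in (\ref{PW}).

Such estimates cannot be obtained by covering $\Sigma(W,\ell,\sigma;w)$, since for ReLU the metric entropy of this set does grow like $\log w$, see \cite{OB}. The known estimates that do not involve $w$ rely on counting sign patterns or on VC dimension, and they use additional information about $\K$. We refer to \cite{MM,Si,Y,Na} for H\"older, Sobolev and Besov balls. The result closest to ours is in \cite{AFGM}, where the bound $(n\ell)^{-\alpha}[\log n]^{-3\alpha}$ is proved for piecewise linear $\sigma$, $p<\infty$, and uniformly bounded classes. For the logistic function, the bound on the VC dimension in \cite{KM} is of order $(nW\ell)^2$, which is too large to give (\ref{ll}) even for Sobolev balls. A trade-off between network size and parameter size for H\"older balls and a specially designed activation function is studied in \cite{LSYZ}.

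In \S\ref{S2}, we fix the notation and state the classical results we need. In \S\ref{S3}, we replace a NN by a rational function of moderate degree. The estimates from below are proved in \S\ref{S4}, where the main step is an inequality for a localized entropy of $\K$. In \S\ref{S5}, we construct classes on which these estimates are attained.

\section{Preliminaries}\label{S2}

Let $\Omega:=[0,1]^d$. We work in $X_p:=L_p(\Omega)$, $1\le p<\infty$, or $X_\infty:=C(\Omega)$, with norm $\|\cdot\|$. We write $\|\cdot\|_p$ for the $\ell_p$ norm of a sequence and $\log$ for $\log_2$. The constants $C,c>0$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may change from line to line. They may depend on $d,p,\sigma$, the class $\K$ and fixed exponents, but not on $W,\ell,w$ or other running variables.

\subsection{Entropy numbers}
The entropy number $\epsilon_k(\K)$ is the infimum of the radii for which $\K$ can be covered by $2^k$ balls of $X_p$. A set is $a$-separated if its elements have mutual distances greater than $a$. We denote by $H(F,a)$ the logarithm of the largest cardinality of an $a$-separated subset of $F$, and put $H(a):=H(\K,a)$. The set $F$ can be split into at most $2^{H(F,a)}$ parts of diameter at most $2a$, and
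\begin{equation}\label{eH}
\epsilon_k(\K)>a\ \Rightarrow\ H(a)>k,\qquad \epsilon_k(\K)<a/2\ \Rightarrow\ H(a)\le k .
\end{equation}

\subsection{Classes of type $q$}\label{type}
Let $0<q\le2$. We say that a compact set $\K\subset X_p$ has {\it type} $q$ if there is $\tau\ge1$ such that, for all $m$ and all $f_1,\dots,f_m\in\K$,
$$
\pm f_1\pm\dots\pm f_m\in\tau m^{1/q}\K\quad\hbox{for at least half of the choices of signs}.
$$
Symmetric convex sets have type $1$, and unit balls of $q$-Banach spaces, $q<1$, have type $q$. By Markov's inequality, the unit ball of a Banach space of Rademacher type $q$ has type $q$. The number $\beta=(1/q-1/p)_+$ is familiar from the entropy numbers of the embeddings $\ell_q^N\to\ell_p^N$, see \cite{Sch}.

\subsection{Neural networks}
For a Lipschitz function $\sigma:\R\to\R$, acting on vectors coordinatewise, let
$$
\Phi(y):=A^{(\ell)}\circ\sigma\circ A^{(\ell-1)}\circ\dots\circ\sigma\circ A^{(0)} .
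$$
Here $A^{(0)}:\R^d\to\R^W$, $A^{(j)}:\R^W\to\R^W$ for $0<j<\ell$, and $A^{(\ell)}:\R^W\to\R$ are affine, and $y\in\R^n$ lists their coefficients. We have $n\asymp W^2\ell$ if $\ell>1$, and $n\asymp W$ if $\ell=1$. For $2\le w<\infty$, we put
$$
\Sigma=\Sigma(W,\ell,\sigma;w):=\{\Phi(y):\|y\|_\infty\le w\},\qquad E(\K,\Sigma):=\sup_{f\in\K}\inf_{g\in\Sigma}\|f-g\|,
$$
and
$$
\lambda:=\ell\log(n\log w).
$$
Let $0\le\theta\le1$ and $0<\kappa<\infty$. A sequence $\Sigma_t=\Sigma(W_t,\ell_t,\sigma;w_t)$, $t\in\mathbb N$, has {\it growth} $(\theta,\kappa)$ if
$$
n_t=t^{1+o(1)},\qquad \ell_t=t^{\theta+o(1)},\qquad \log w_t=t^{\kappa+o(1)}.
$$
In this case $\lambda_t=t^{\theta+o(1)}$, whatever the value of $\kappa$.

\subsection{Rational functions}
A rational function of degree at most $D$ on a set is a quotient of two polynomials of total degree at most $D$ whose denominator does not vanish on that set. We use two classical facts.
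\begin{itemize}
\item Newman's theorem \cite{Ne}: for every integer $k\ge5$, the function $|z|$ is within $3e^{-\sqrt k}$ of a rational function of degree $O(k)$ on $[-1,1]$.
\item Warren's theorem \cite{Wa}, in the form given in \cite{GJ}: $M$ polynomials of degree at most $D\ge1$ on $\R^v$ take at most $(8eDM)^v$ sign patterns in $\{-,0,+\}^M$.
\end{itemize}
Since $P/Q$ has the sign of $PQ$, it follows that
\begin{equation}\label{War}
\hbox{$M$ rational functions of degree $\le D$ in $v$ variables take at most $(44DM)^v$ sign patterns.}
\end{equation}

\section{Feed-forward NNs are nearly rational mappings}\label{S3}

\begin{definition}
A Lipschitz function $\sigma$ is {\rm tame} if there is $A>0$ such that, for every integer $N\ge2$, it is within $2^{-N}$ of a rational function of degree at most $N^A$ on $[-2^N,2^N]$.
\end{definition}

\begin{lemma}\label{crit}
Let $\sigma$ be Lipschitz and let $Z\subset\R$ be finite and nonempty. Suppose that for every real $z\notin Z$ there is a holomorphic function on the disc with center $z$ and radius $c\,{\rm dist}(z,Z)$ which is bounded by $C(1+|z|)$ and agrees with $\sigma$ on the real diameter. Then $\sigma$ is tame.
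\end{lemma}
\begin{pf}
It suffices to consider large $N$. Using a mesh that is geometrically graded towards $Z$ and towards $\pm\infty$, we cover $[-2^N,2^N]$ by $O(N)$ consecutive intervals of length at least $2^{-CN}$. Those adjacent to $Z$ have length $2^{-2N}$, and each of the others lies in one of the above discs shrunk by the factor $1/2$. On every interval, a constant or a Taylor polynomial of degree $O(N)$ is within $C2^{-2N}$ of $\sigma$. After adding a linear function, we may assume that it also interpolates $\sigma$ at the endpoints.

We obtain a continuous spline with knots $z_i$ and pieces $P_i$, which we write as
$$
P_0(z)+\sum_i(z-z_i)_+\,\frac{P_i(z)-P_{i-1}(z)}{z-z_i}.
$$
Each $P_i$ has degree $O(N)$ and is bounded by $C2^N$ on its own interval. Hence $P_i$ and $P_i'$ are bounded by $2^{CN^2}$ on the union of the intervals, and so are the quotients above, which are polynomials. By Newman's theorem, we can replace each $(z-z_i)_+$ by a rational function of degree $O(N^4)$ at a total cost of $2^{-2N}$. The result has degree $O(N^5)$.
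\end{pf}

\begin{remark}
The lemma applies to every Lipschitz piecewise polynomial with finitely many pieces, such as ReLU, leaky ReLU and hard-swish. With $Z=\{0\}$ and $c=1/2$, it applies to the logistic function, $\tanh$, $\arctan$, softplus, ELU, SiLU and GELU. Indeed, these extend from each half-line to the sector $|\arg(\pm z)|\le\pi/6$ with at most linear growth.
\end{remark}

Rational approximation of ReLU networks by means of Newman's theorem appears in \cite{T}. We need it jointly in the input and the parameters. Let $L\ge1$ bound both $|\sigma(0)|$ and the Lipschitz constant of $\sigma$, and put
\begin{equation}\label{B}
B:=(4L(W+d)w)^{\ell+1}.
\end{equation}
By induction over the layers, every function in $\Sigma$ is bounded by $B$ on $\Omega$ and is $B$-Lipschitz with respect to the maximum norm.

\begin{theorem}\label{rat}
Let $\sigma$ be tame and $0<\eta\le1/2$. There is a rational function $\Psi(y,x)$ on $[-w,w]^n\times\Omega$, of degree at most $D$, such that
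$$
|\Phi(y)(x)-\Psi(y,x)|\le\eta,\qquad \log D\le C(\lambda+\log(1/\eta)).
$$
\end{theorem}
\begin{pf}
Let $N:=\lceil\log(B/\eta)\rceil$. We obtain $\Psi$ by replacing $\sigma$ with its rational approximant on $[-2^N,2^N]$. By induction, in both networks the outputs of $A^{(j)}$ are bounded by $(d+1)w(4LWw)^j\le B$. Their difference $e_j$ satisfies $e_0=0$ and $e_{j+1}\le Ww(Le_j+2^{-N})$. Therefore $e_\ell\le B2^{-N}\le\eta$.

Suppose that the outputs of $A^{(j)}$ in the new network are written over a common denominator, with all degrees at most $D_j$. Then $D_0=2$ and $D_{j+1}\le WN^AD_j+1$, so we can take $D=2(2WN^A)^\ell$. Since $N\le C(n\log w+\log(1/\eta))$ and $W,\ell\le n$, we have
$$
\log D\le C\ell\log\big(n\log w+\log(1/\eta)\big)\le C\lambda+C\ell\,\frac{\log(1/\eta)}{n\log w}\le C(\lambda+\log(1/\eta)).
$$
\end{pf}

\section{Estimates from below for approximation with large weights}\label{S4}

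In this section, $\sigma$ is tame and $\K\subset X_p$ is compact. We assume that $\K$ lies in the unit ball of $X_p$. This is no restriction, since $c\Sigma\subset\Sigma$ for $0<c\le1$.

\subsection{Localized entropy}
Large weights allow a NN to produce very tall or very narrow features. We measure how much of the entropy of $\K$ is visible without them. A {\it window of size} $\Lambda\ge0$ is a map $T$ of the following kind:
\begin{itemize}
\item if $p<\infty$, the truncation $Tf=\max\{-G,\min\{f,G\}\}$ at a function $G\ge0$ with $\|G\|\le2^\Lambda$;
\item if $p=\infty$, the restriction to a set $S\subset\Omega$ of at most $2^\Lambda$ points, with the maximum norm on $S$.
\end{itemize}
We define
$$
H_\Lambda(a):=\sup\{H(T\K,a):\ T\hbox{ is a window of size }\Lambda\}.
$$
This quantity is nondecreasing in $\Lambda$. Windows are $1$-Lipschitz, and so $H_\Lambda(a)\le H(a)$.

\begin{lemma}\label{see}
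Let $0<a\le1/2$.
\begin{itemize}
\item[{\rm(i)}] For every $k\in\mathbb N$, we have $H_{2k}(a)\ge\min\{k,H(a)\}$.
\item[{\rm(ii)}] If $E(\K,\Sigma)<a$, then $H_\Lambda(a)\ge H(6a)$ for $\Lambda=C(\ell\log(Ww)+\log(1/a))$.
\end{itemize}
\end{lemma}
\begin{pf}
For (i), take at most $2^k$ functions $f_i\in\K$ that are $a$-separated. They remain so after truncation at $G=\max_i|f_i|$. If $p=\infty$, they remain so after restriction to a set containing one suitable point for each pair.

For (ii), let $B$ be as in (\ref{B}). If $p<\infty$, truncation at $G\equiv B$ moves each $f\in\K$ by less than $a$. If $p=\infty$, let $S$ be a grid with mesh at most $a/(2B)$. Comparing $f,f'\in\K$ with their approximants from $\Sigma$ gives $\|f-f'\|\le5a+\max_S|f-f'|$. In both cases, a $6a$-separated subset of $\K$ has an $a$-separated image.
\end{pf}

\begin{lemma}\label{count}
If $E(\K,\Sigma)<a\le1/2$, then for every $\Lambda\ge0$,
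$$
H_\Lambda(6a)\le Cn(\Lambda+\lambda+\log(1/a)).
$$
\end{lemma}
\begin{pf}
Let $Tf_1,\dots,Tf_N$ be $6a$-separated, where $f_i\in\K$ and $N\ge2$. By Theorem \ref{rat} with $\eta=a$, there are $g_i=\Psi(y_i,\cdot)$ with $\|f_i-g_i\|\le2a$. Then the $Tg_i$ are $2a$-separated. We will find $M$ pairs $(x,\zeta)\in\Omega\times\R$ such that the signs of $g_i(x)-\zeta$ determine $i$. Applying (\ref{War}) in the variable $y$ then gives $N\le(44DM)^n$.

If $p=\infty$, then $\|g_i\|\le2$, and we take all pairs in $S\times(a\mathbb Z\cap[-2,2])$. This proves the lemma in that case.

If $p<\infty$, we use Dudley's sampling argument \cite{Du}. Consider the probability density $G(x)^{p-1}/(2\|G\|^p)$ on $\{(x,\zeta):|\zeta|<G(x)\}$. Since $|Tg_i-Tg_j|\le2G$, a random pair distinguishes $g_i$ from $g_j$ with probability at least
$$
\frac1{2\|G\|^p}\int_\Omega|Tg_i-Tg_j|\,G^{p-1}\ge\frac{\|Tg_i-Tg_j\|^p}{(2\|G\|)^p}\ge(a2^{-\Lambda})^p=:\delta .
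$$
With positive probability, $M=\lceil2\delta^{-1}\ln N\rceil$ independent pairs distinguish all the $g_i$. Hence
$$
\log N\le Cn(\Lambda+\lambda+\log(1/a))+n\log\log N .
$$
It remains to note that $n\log\log N\le\frac12\log N+Cn\log n$ and $\log n\le\lambda$.
\end{pf}

\subsection{Shrinking the window}
The next theorem is the only place where the type of $\K$ is used. It says that a large window sees little more than a small one, unless $\K$ has $m$ times more entropy at a finer scale. The reason is that the parts of independently chosen functions which a small window misses hardly overlap. They can therefore be read off from a few sums, much as errors in a table are found from its row and column sums.

\begin{theorem}\label{key}
Let $\K$ have type $q$ with constant $\tau$. Let $0<a\le1/2$, let $m\ge2$ be an integer, and let $0<b\le am^{-\beta}/\tau$. If $E(\K,\Sigma)<b/2$, then for every $\Lambda\ge0$,
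$$
H_\Lambda(32a)\le C\Big(1+H_{\Lambda_0}(a)+\frac1mH_{\Lambda+1}(b)\Big),\qquad\hbox{where}\quad\Lambda_0:=C(\lambda+\log(m/b)).
$$
\end{theorem}
\begin{pf}
We may assume that $\Lambda\ge\Lambda_0$. Put $\mu:=\tau m^{1/q}$, so that $\mu b\le am^{1/p}$. We fix a window $T$ of size $\Lambda$ and a set $\mathcal P\subset\K$ of $N$ functions whose images under $T$ are $32a$-separated.

Let $v:=2$ if $p<\infty$, and $v:=4d+1$ if $p=\infty$. An {\it array} is a family $(f_i)$ of elements of $\mathcal P$ indexed by $i\in\{1,\dots,m\}^v$. A {\it line} $J$ is a set of $m$ indices that differ in one fixed coordinate only. There are $vm^{v-1}$ lines. Signs $\varepsilon_{J,i}=\pm1$, $i\in J$, are {\it admissible} if
$$
F_J:=\sum_{i\in J}\varepsilon_{J,i}f_i\in\mu\K .
$$
Below we choose windows $T_0$ and $T_1$ of sizes $\Lambda_0$ and $\Lambda+1$. We also select at least half of the arrays, called {\it good}, and equip each of them with admissible signs on all lines.

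Split $T_0\K$ into at most $2^{H_{\Lambda_0}(a)}$ parts of diameter at most $2a$. Split $T_1(\mu\K)$ into at most $2^{H_{\Lambda+1}(b)}$ parts of diameter at most $2\mu b$. The latter is possible because $f\mapsto\mu^{-1}T_1(\mu f)$ is again a window of size $\Lambda+1$. The {\it code} of a good array records its signs and the parts that contain the $T_0f_i$ and the $T_1F_J$. Two good arrays $(f_i)$, $(f_i')$ with the same code have the same signs and satisfy
\begin{equation}\label{code}
\|T_0f_i-T_0f_i'\|\le2a,\qquad\|T_1F_J-T_1F_J'\|\le2am^{1/p}.
\end{equation}
We claim that such arrays agree in at least half of the positions. Given this, each code belongs to at most $2^{m^v}N^{m^v/2}$ good arrays, and therefore
$$
m^v\log N-1\le m^v\Big(1+\tfrac12\log N+v+H_{\Lambda_0}(a)+\frac vmH_{\Lambda+1}(b)\Big),
$$
which proves the theorem. It remains to make the choices and prove the claim.

\medskip\noindent{\bf Case 1: $p<\infty$.}
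We use a splitting in the spirit of \cite{KP}. Let
$$
\rho:=\Big(\frac1N\sum_{f\in\mathcal P}|f|^p\Big)^{1/p},\qquad s:=2m^4/a,\qquad G_0:=2ms\rho/a .
$$
Let $T_1:=T$, and let $T_0$ be the truncation at $G_0$. It has size $\Lambda_0$, since $\|\rho\|\le1$.

Call the index $i$ active at $x$ if $|f_i(x)|>s\rho(x)$. For a uniformly random array, this has probability at most $s^{-p}$. Let $e_i$ equal $f_i$ at the points where $i$ and at least one other index are active, and $0$ elsewhere. By independence, $\mathbb E\|e_i\|^p\le m^2s^{-p}$, and hence $\mathbb E\sum_i\|e_i\|\le m^4/s=a/2$. We call an array good if $\sum_i\|e_i\|\le a$, and give it any admissible signs. At least half of the arrays are good.

Take two good arrays with the same code. Put $\tilde f_i:=f_i-e_i$ and $\tilde f_i':=f_i'-e_i'$, and let $\tilde F_J,\tilde F_J'$ be the corresponding signed sums. By (\ref{code}),
\begin{equation}\label{code2}
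\|T_0\tilde f_i-T_0\tilde f_i'\|\le4a,\qquad\|T\tilde F_J-T\tilde F_J'\|\le4am^{1/p}.
\end{equation}
Fix $x$, and let $I$ be the set of indices for which $|\tilde f_i(x)|$ or $|\tilde f_i'(x)|$ exceeds $s\rho(x)$. It has at most two elements, so each $i\in I$ lies on a line $J(i)$ that contains no other element of $I$. If $|\tilde f_i|$ and $|\tilde f_i'|$ are both at most $G_0$ at $x$, then at this point
$$
|T\tilde f_i-T\tilde f_i'|\le|T_0\tilde f_i-T_0\tilde f_i'| .
$$
Otherwise $i\in I$. Since truncation is odd and $1$-Lipschitz, we then have at $x$
$$
|T\tilde f_i-T\tilde f_i'|\le|T\tilde F_{J(i)}-T\tilde F'_{J(i)}|+2ms\rho\le|T\tilde F_{J(i)}-T\tilde F'_{J(i)}|+a(|f_i|+|f_i'|).
$$
The lines $J(i)$, $i\in I$, are distinct. We take the $\ell_p$ norm in $i$ and the $L_p$ norm in $x$, and use (\ref{code2}) to obtain
$$
\Big(\sum_i\|T\tilde f_i-T\tilde f_i'\|^p\Big)^{1/p}\le4am^{2/p}+(2m)^{1/p}4am^{1/p}+2am^{2/p}\le14am^{2/p}.
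$$
Removing the tildes costs at most $2a$, so $\sum_i\|Tf_i-Tf_i'\|^p\le(16a)^pm^2$. Every position with $f_i\ne f_i'$ contributes more than $(32a)^p$ to this sum, and the claim follows.

\medskip\noindent{\bf Case 2: $p=\infty$.}
Now $\mu b\le a$. By Theorem \ref{rat} with $\eta=b/2$, every $f\in\K$ is within $b$ of a rational function on $\Omega$ of degree at most $D$, where $\log D\le C(\lambda+\log(1/b))$.

A {\it word} $\omega$ is a sequence of $m-1$ signed elements of $\mathcal P$, and $F_\omega$ denotes their sum. If $F_\omega$ belongs to $\mu\K+\K$ or to $\mu\K-\K$, we fix a rational function $g_\omega$ of degree at most $2D$ with $\|F_\omega-g_\omega\|\le(\mu+1)b\le2a$. Otherwise we put $g_\omega:=0$. In both cases $\|g_\omega\|\le m$. Let $Q_\omega:=\lfloor g_\omega/a\rfloor$. By (\ref{War}), applied in the variable $x$, for any $s$ words the vector $(Q_{\omega_1}(x),\dots,Q_{\omega_s}(x))$ takes at most $(Ps)^d$ values on $\Omega$, where $P:=CDm/a$.

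We now use a symmetrization argument of the kind introduced in \cite{VC}. Let $u:=2d+1$, and draw $s+u$ words independently and uniformly. At most $(P(s+u))^{2d}$ subsets of $\{1,\dots,s+u\}$ have the form $\{j:Q_{\omega_j}(x)\ne Q_{\omega_j}(x')\}$ with $x,x'\in\Omega$. By symmetry, the probability that $\{s+1,\dots,s+u\}$ has this form is at most
\begin{equation}\label{sym}
(P(s+u))^{2d}\Big/\binom{s+u}{u}\le CP^{2d}/s .
\end{equation}
The functions $Q_{\omega_1},\dots,Q_{\omega_s}$ split $\Omega$ into at most $(Ps)^d$ sets on which they are all constant. Let $S_0$ consist of one point from each of these sets, and let $\pi x\in S_0$ represent the set containing $x$.

Independently of these words, draw an array uniformly, and then draw the signs on each line uniformly among the admissible ones. Deleting a position $i$ from the $v$ lines through $i$ leaves $v$ words. If the signs were unconstrained, these words would be independent and uniform. By the definition of type, the constraint increases the probability of any event concerning them by a factor of at most $2^v$.

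Call the signed array good if, for every $i$ and every $x\in\Omega$, at most $2d$ of these $v$ words satisfy $Q_\omega(x)\ne Q_\omega(\pi x)$. By (\ref{sym}), this fails with probability at most $m^v2^v\binom vuCP^{2d}/s$. We choose $s\asymp m^vP^{2d}$ so that this is at most $1/2$, and we fix $\omega_1,\dots,\omega_s$ for which the conditional probability of failure is at most $1/2$. Then at least half of the arrays have admissible signs that make them good. Moreover, $\log\#S_0\le d\log(Ps)\le\Lambda_0$. If $T$ is the restriction to $S$, let $T_0$ and $T_1$ be the restrictions to $S_0$ and $S\cup S_0$.

Take two good arrays with the same code, an index $i$, and $x\in S$. Since $v>4d$, there is a line $J\ni i$ whose words $\omega,\omega'$ in the two arrays satisfy $Q_\omega(x)=Q_\omega(\pi x)$ and $Q_{\omega'}(x)=Q_{\omega'}(\pi x)$. We have $F_\omega=F_J-\varepsilon_{J,i}f_i$, so $\|F_\omega-g_\omega\|\le2a$ and $|F_\omega(x)-F_\omega(\pi x)|\le5a$. The same holds for $\omega'$. By (\ref{code}),
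$$
|(f_i-f_i')(x)|\le|(f_i-f_i')(\pi x)|+|(F_J-F_J')(x)|+|(F_J-F_J')(\pi x)|+10a\le16a .
$$
This holds for all $x\in S$, and hence $f_i=f_i'$ for every $i$.
\end{pf}

\subsection{Rates of approximation}

\begin{theorem}\label{loglog}
Let $\sigma$ be tame, let $\K\subset X_p$ have type $q$, and assume that
$$
\epsilon_k(\K)\asymp k^{-\alpha}[\log k]^\gamma,\quad k\ge2,\qquad\hbox{with}\quad\alpha>\beta,\ \gamma\in\R .
$$
Then, for all $W,\ell\ge1$ and $w\ge2$,
$$
E(\K,\Sigma(W,\ell,\sigma;w))\gtrsim(n\lambda)^{-\alpha}[\log(n\lambda)]^\gamma,\qquad n\lambda=n\ell\log(n\log w).
$$
\end{theorem}
\begin{pf}
By (\ref{eH}), $H(a)\asymp a^{-1/\alpha}[\log(1/a)]^{\gamma/\alpha}$ as $a\to0$. For $b:=am^{-\beta}/\tau$, this gives
$$
\limsup_{a\to0}\frac{H(b)}{mH(32a)}\le Cm^{\beta/\alpha-1}.
$$
We can therefore fix $m$ such that, for all small $a$, the last term in Theorem \ref{key}, including its constant, is at most $\frac12H(32a)$. Suppose that $a$ is small and $E(\K,\Sigma)<b/6$. We let $\Lambda\to\infty$ in Theorem \ref{key}, and use Lemmas \ref{see}(i) and \ref{count} to obtain
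$$
H(32a)\le C(1+H_{\Lambda_0}(a))\le Cn(\lambda+\log(1/a)).
$$
Take $k:=\lceil An\lambda\rceil$ and $a:=\epsilon_k(\K)/33$, where $A$ is a large constant. Since $\log(n\lambda)\le2\lambda$, we would get $An\lambda<H(32a)\le Cn\lambda\log A$, which is false for large $A$. Hence $E(\K,\Sigma)\ge b/6\gtrsim\epsilon_k(\K)$.
\end{pf}

\begin{remark}
The unit ball of the Besov space $B^s_{q,q}(\Omega)$, $0<q\le2$, has type $q$. If $s/d>(1/q-1/p)_+$, its entropy numbers in $X_p$ are of order $k^{-s/d}$, see \cite{ET}. For these classes, the assumption $\alpha>\beta$ is just the strict Sobolev embedding condition.
\end{remark}

\begin{theorem}\label{lower}
Let $\sigma$ be tame and let $(\Sigma_t)$ have growth $(\theta,\kappa)$. If $\K\subset X_p$ has type $q$ and
$$
\epsilon_k(\K)\gtrsim k^{-\alpha},\qquad E(\K,\Sigma_t)=O(t^{-r}),
$$
with $\alpha,r>0$, then $r\le R$, where $R$ is given by {\rm(\ref{R})}.
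\end{theorem}
\begin{pf}
Theorem \ref{key} remains true if $\beta$ is increased. If $\beta=0$, we replace it by a number in $(0,\alpha)$, which does not change $R$. For $s\ge0$, let
$$
\hh(s):=\inf_{s'>s}\ \limsup_{a\to0}\frac{\log(1+H_{a^{-s'}}(a))}{\log(1/a)} .
$$
In particular, $H_\Lambda(a)\le a^{-\hh(s)+o(1)}$ whenever $\Lambda\le a^{-s+o(1)}$. We establish three properties of $\hh$.

First, take $t=\lceil Ca^{-1/r}\rceil$, so that $E(\K,\Sigma_t)<a/6$. Lemma \ref{count} gives
\begin{equation}\label{h1}
\hh(s)\le1/r+\max\{s,\theta/r\}.
\end{equation}

Second, $H(a)\gtrsim a^{-1/\alpha}$ for small $a$. Lemma \ref{see}(i) with $k\asymp a^{-1/\alpha}$ and Lemma \ref{see}(ii) with the same $t$ as above give
\begin{equation}\label{h2}
\hh(s_1)\ge1/\alpha,\quad\hh(s_2)\ge1/\alpha,\qquad\hbox{where}\quad s_1:=1/\alpha,\quad s_2:=(\theta+\kappa)/r .
\end{equation}

Third, fix $z>1/r$ and take $t=\lceil a^{-z}\rceil$. Choose $b=Ct^{-r}$ so that $E(\K,\Sigma_t)<b/6$, and let
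$$
m:=\lfloor(a/(\tau b))^{1/\beta}\rfloor=a^{-(rz-1)/\beta+o(1)} .
$$
Then $\Lambda_0=a^{-\theta z+o(1)}$. We apply Theorem \ref{key} and bound $H_{\Lambda+1}(b)$ by Lemma \ref{count}. This yields
\begin{equation}\label{h3}
\hh(s)\le\max\Big\{\hh(\theta z),\ z+s-\frac{rz-1}\beta\Big\},\qquad z>1/r,\quad s\ge\theta z .
\end{equation}

From (\ref{h1}) and (\ref{h2}) at $s_2$ we get $r\le R_1$. Since $R\ge(1+\theta)\alpha$ in all cases, we may assume from now on that $r>(1+\theta)\alpha$. We have to show that $\alpha<\beta$ and $r\le\min\{R_2,R_3\}$.

Let $\theta=0$. If $r>\beta$, then letting $z\to\infty$ in (\ref{h3}) gives $\hh(s_1)\le\hh(0)\le1/r<1/\alpha$, which contradicts (\ref{h2}). Thus $\alpha<r\le\beta=R_2=R_3$.

Let $\theta>0$, and put
$$
s_0:=\frac\theta r,\qquad g(s):=\frac1\beta+\frac s\theta\Big(1+\theta-\frac r\beta\Big),\qquad\hbox{so that}\quad g(s_0)=\frac{1+\theta}r<\frac1\alpha .
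$$
For $s_0<s'\le s$, inequality (\ref{h3}) with $z=s'/\theta$ reads
$$
\hh(s)\le\max\{\hh(s'),\ g(s')+s-s'\}.
$$
We divide $[s_0,s]$ into steps of equal length $\delta$ and apply this inequality repeatedly until we reach $s_0+\delta$. There, $\hh(s_0+\delta)\le g(s_0)+\delta$ by (\ref{h1}). Since $g$ is affine, letting $\delta\to0$ gives
$$
\hh(s)\le\max\{g(s_0),g(s)\},\qquad s>s_0 .
$$
Both $s_1$ and $s_2$ exceed $s_0$, and so (\ref{h2}) forces $g(s_1)\ge1/\alpha$ and $g(s_2)\ge1/\alpha$. In particular, $g$ is increasing. This means $r<(1+\theta)\beta$, and hence $\alpha<\beta$. Finally, $g(s_1)\ge1/\alpha$ is equivalent to $r\le R_3$, and $g(s_2)\ge1/\alpha$ is equivalent to $r\le R_2$.
\end{pf}

\begin{remark}
Both theorems hold with $q=1$ for every compact convex set $\K$, symmetric or not. Indeed, $\K':=\frac12(\K-\K)$ has type $1$ and satisfies $\epsilon_{2k}(\K')\le\epsilon_k(\K)\le2\epsilon_k(\K')$. Networks of twice the width approximate it at least as well as the original ones approximate $\K$.
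\end{remark}

\begin{remark}
Some assumption on $\sigma$ beyond Lipschitz continuity is needed. Let $\K$ be the unit ball of ${\rm Lip}[0,1]$, which has uniform $2^{-j}$-nets with $2^{C2^j}$ elements. Following the idea of \cite{MP}, let $\sigma$ list the elements of these nets in order on the intervals $[2i,2i+1]$, $i\ge0$, joined linearly. A single neuron then gives the error $O(1/\log w)$. The exponent $\kappa$ obtained in this way exceeds $R$ when $\kappa$ is large.
\end{remark}

\section{The exponent $R$ cannot be improved}\label{S5}

We call a Lipschitz function $\sigma$ a {\it rectifier} if
$$
|\sigma(z)-z_+|\le C,\quad z\in\R,\qquad\hbox{and}\qquad|\sigma(z)-z|\le Ce^{-cz},\quad z\ge0 .
$$
ReLU, ELU, softplus, SiLU, GELU and hard-swish are tame rectifiers. All functions in this section depend only on the first coordinate, which we denote by $x\in[0,1]$. A {\it comb of resolution} $\Gamma\in\mathbb N$ is a function
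$$
\psi_Z(x):=\sum_{z\in Z}(h-|x-z|)_+,\qquad h:=2^{-\Gamma},\quad Z\subset8h\mathbb Z\cap(0,1).
$$

The next lemma combines two known devices: the two-layer representation of piecewise linear functions from \cite{DDFHP}, and bit extraction \cite{BMM} applied to blocks of points, as in \cite{VYS,Si,Y}. We include the proof because we need to control the parameters.

\begin{lemma}\label{comb}
Let $u,v\in\mathbb N$. The function $h\psi_Z$ is the output of a ReLU network whose parameters are bounded by an absolute constant, and which has
\begin{itemize}
\item[{\rm(a)}] width $3\#Z$ and depth $1$;
\item[{\rm(b)}] width $4u+2$ and depth $2v$, provided $\#Z\le u^2v$;
\item[{\rm(c)}] width $4u+C$ and depth at most $Cv$, provided $\#Z\le u^2v\lfloor v/\Gamma\rfloor$.
\end{itemize}
\end{lemma}
\begin{pf}
Part (a) is clear. We prove (b) more generally for $h\sum_ic_i\chi_i$, with at most $u^2v$ terms, $c_i\in[0,1]$, and trapezoids
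\begin{equation}\label{trap}
\chi_i(x)=(x-a_i)_+-(x-a_i-h)_+-(x-b_i+h)_++(x-b_i)_+ .
\end{equation}
Here the intervals $[a_i,b_i]\subset[0,1]$ have lengths and mutual distances at least $2h$.

Let first $v=1$. Group the trapezoids into at most $u$ runs of at most $u$ consecutive ones. For $1\le s\le u$, we define four continuous piecewise linear functions $A_{s,1},\dots,A_{s,4}$ on $\R$. On the convex hull of a run, they are $c_i$ times the four affine functions in (\ref{trap}), where $\chi_i$ is the $s$-th trapezoid of that run. They are zero there if the run has no $s$-th trapezoid. They vanish at distance at least $h$ from all hulls and are linear on the remaining intervals.

We have $A_{s,1}-A_{s,2}-A_{s,3}+A_{s,4}=0$ everywhere. At a point outside the hulls, the four values are all nonnegative or all nonpositive. Therefore
$$
h\sum_ic_i\chi_i=\sum_{s=1}^u\big[(hA_{s,1})_+-(hA_{s,2})_+-(hA_{s,3})_++(hA_{s,4})_+\big].
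$$
The functions $hA_{s,j}$ have slopes bounded by $1$ and share at most $4u$ breakpoints $\zeta$. They are thus combinations of the functions $(x-\zeta)_+$ with coefficients bounded by $2$, and we obtain a network of width $4u$ and depth $2$. For general $v$, we run $v$ such networks one after another, while two more neurons carry $x$ and the partial sum.

For (c), we may assume that $\Gamma\le v$. Split $Z$ into at most $u^2v$ blocks of at most $\lfloor v/\Gamma\rfloor$ consecutive points. For a block with extreme points $z'\le z''$, let $\delta_1,\delta_2,\dots$ list the $\Gamma$ binary digits of each of its points, padded with zeros to the length $\Gamma\lfloor v/\Gamma\rfloor$. Put $c:=2\sum_j\delta_j3^{-j}$. By (b) and $O(\Gamma)$ doubling layers, we compute two functions:
\begin{itemize}
\item a function that equals $c$ on $[z'-h,z''+h]$ for each block, using trapezoids on $[z'-2h,z''+2h]$;
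\item the sum $\chi$ of the trapezoids on the intervals $[z'-h,z''+h]$, which satisfies $\chi\ge\psi_Z$.
\end{itemize}
We have $\delta_1=(3c-1)_+-(3c-2)_+$, and $3c-2\delta_1$ encodes the remaining digits. Hence $O(v)$ layers of constant width recover the points of the block one by one and add up their hats. The result $S$ is nonnegative everywhere. It equals $\psi_Z$ on the support of $\chi$, since the padding only produces hats at $0$. Therefore $\psi_Z=\min\{\chi,S\}=\chi-(\chi-S)_+$.
\end{pf}

\begin{lemma}\label{fit}
There is an absolute constant $W_0$ with the following property. Let $\sigma$ be a rectifier, let $(\Sigma_t)$ have growth $(\theta,\kappa)$ with $W_t\ge W_0$, and let $\varepsilon>0$. Suppose that $f$ is a sum of at most $C\log^2t$ functions $c\psi_Z$, each of which satisfies
\begin{equation}\label{cond}
\Gamma\le t^{\theta+\kappa-\varepsilon},\qquad\#Z\le t^{1-\varepsilon}\max\{1,t^\theta/\Gamma\},\qquad|c|\le2^{C\Gamma}.
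\end{equation}
Then the uniform distance from $f$ to $\Sigma_t$ is $O(t^{-r})$ for every $r$, uniformly in $f$.
\end{lemma}
\begin{pf}
Let $t$ be large and drop the subscript $t$. We write $f=Ag$, where $\log A\asymp t^{\theta+\kappa-\varepsilon}$ and $g$ is a combination of the functions $h\psi_Z$ with coefficients in $[-1,1]$. We first realize $g$ by a ReLU network with bounded parameters, width at most $W-1$ and depth $\ell'\le\ell$.

Let $\theta=0$, so that $\#Z\le t^{1-\varepsilon}$. If $\ell=1$, then $W=t^{1+o(1)}$ and we use Lemma \ref{comb}(a). If $\ell>1$, then $W=t^{1/2+o(1)}$ and we use (b) with $v=1$. In both cases we place the combs side by side, and $\ell'\le2$.

Let $\theta>0$. We may assume that $\varepsilon<\theta$. Take $u:=\lfloor W/8\rfloor$ and $v:=\lceil t^{\theta-\varepsilon/3}\rceil$, so that $u^2v=t^{1-\varepsilon/3+o(1)}$. If $\Gamma>v$, then $\#Z\le t^{1-2\varepsilon/3}$ and (b) applies. If $\Gamma\le v$, then
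$$
u^2v\lfloor v/\Gamma\rfloor\ge t^{1+\theta-2\varepsilon/3+o(1)}/\Gamma\ge\#Z
$$
and (c) applies. We compute the combs one after another, carrying $x$ and the partial sum. The width is $4u+C\le W-1$, and $\ell'=O(v\log^2t)=o(\ell)$.

We now pass to $\sigma$. Let $k:=\ell-\ell'$, $\omega:=\sqrt w$ and $M:=\omega^{k+1}$. In both cases $\log M=t^{\theta+\kappa+o(1)}$. In the first $k$ layers, we apply $z\mapsto\sigma(\omega z)$ repeatedly to $1+x$ and to $1$. This produces $\omega^k(1+x)$ and $\omega^k$ with errors at most $C\omega^ke^{-c\omega}\le1/\omega$, since $\omega$ grows faster than every power of $t$. The next affine map can therefore form $Mx$ and $M$ with error at most $2$.

We feed these into the network for $g$, in which the biases are replaced by weights on one extra neuron that carries $M$. With ReLU and exact inputs, the output would be $Mg$. With $\sigma$, each layer multiplies the error by at most $CW$ and adds at most $C$. We multiply the output by $A/M\le1$. All parameters are then at most $C\omega\le w$, and the result differs from $f$ by at most
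$$
AM^{-1}(CW)^{\ell'+1}=2^{-t^{\theta+\kappa+o(1)}} .
$$
\end{pf}

\begin{theorem}\label{upper}
Let $1\le p\le\infty$, $0<q\le2$, $\alpha>0$, $0\le\theta\le1$, $0<\kappa<\infty$ and $0<r<R$. There is a compact symmetric set $\K\subset X_p$ of type $q$, convex if $q\ge1$, such that
$$
\epsilon_k(\K)\gtrsim k^{-\alpha}\qquad\hbox{and}\qquad E(\K,\Sigma_t)=O(t^{-r})
$$
for every rectifier $\sigma$ and every sequence $(\Sigma_t)$ with growth $(\theta,\kappa)$ and $W_t\ge W_0$.
\end{theorem}
\begin{pf}
Fix $r'\in(r,R)$, and put
$$
\xi:=0\quad\hbox{if }\alpha\ge\beta,\qquad\xi:=\min\{1,\alpha(\theta+\kappa)/R\}\quad\hbox{if }\alpha<\beta .
$$

\noindent{\bf Step 1: the class.}
For $k=2,4,8,\dots$, let
$$
j_k:=\lceil k^{1-\xi}\rceil,\qquad\Lambda_k:=4\lceil k^\xi\rceil,\qquad\Gamma_k:=\Lambda_k+2\log k+4 .
$$
We choose a comb of resolution $\Gamma_k$ that is supported in $(1/k,2/k)$ and has $j_k2^{\Lambda_k}$ hats, and we normalize each hat in $X_p$. These hats form level $k$. The hats of all levels have disjoint supports, so we identify their combinations isometrically with the coefficient sequences $c=(c_k)_k$ in $\ell_p$. Here $c_k$ is the vector of coefficients on level $k$.

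If $p<\infty$, let $\bar p:=\max\{p,q\}$ and $\alpha':=\alpha$. If $p=\infty$, let $\bar p\in[2,\infty)$ be so large that $\alpha':=\alpha-1/\bar p$ satisfies $\alpha'r'\ge\alpha r$. We define $\K$ as the unit ball of the quasi-norm
$$
\|c\|_Y:=\Big(\sum_k\big(k^\alpha j_k^{1/p}\big)^2\Big[j_k^{-2/\bar p}\|c_k\|_{\bar p}^2+j_k^{-2/q}\|c_k\|_q^2\Big]\Big)^{1/2}.
$$
If $q\le1$, then $\|\cdot\|_Y^q$ is subadditive. If $q>1$, then $Y$ is isometric to a subspace of an $\ell_2$-sum of copies of $\ell_{\bar p}$ and $\ell_q$, and so it has Rademacher type $q$. In both cases $\K$ has type $q$.

For $c\in\K$ we have
\begin{equation}\label{tail}
\|c_k\|_p\le16k^{-\alpha'} .
\end{equation}
For $p\ge q$, this follows from the first term of the quasi-norm. For $p<q$, we have $\beta=\xi=0$, the vector $c_k$ has $16j_k$ entries, and we use H\"older's inequality. In particular, $\K$ is a compact subset of $X_p$.

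\medskip\noindent{\bf Step 2: the entropy numbers.}
Fix a level $k$ and write $j=j_k$, $\Lambda=\Lambda_k$. Split its hats into $j$ groups of $2^\Lambda$. Consider the $2^{\Lambda j}$ vectors that have exactly one nonzero entry in each group, equal to $\frac12k^{-\alpha}j^{-1/p}$. They belong to $\K$. Each of them agrees in at least half of the groups with at most $2^j2^{\Lambda j/2}$ of them. A greedy selection thus gives at least $2^{\Lambda j/2-j}\ge2^k$ vectors with mutual distances at least $\frac12k^{-\alpha}$. Hence $\epsilon_{k-1}(\K)\ge\frac14k^{-\alpha}$ for dyadic $k$, and the estimate for all $k$ follows by monotonicity.

\medskip\noindent{\bf Step 3: the approximation.}
Let $c\in\K$. By (\ref{tail}), discarding the levels $k>t^{r'/\alpha}$ costs $O(t^{-r})$. On each of the $O(\log t)$ remaining levels, we will keep at most $J_k$ coefficients, at a cost of at most $t^{-r'}$, in such a way that
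\begin{equation}\label{need}
\Gamma_k\le t^{\theta+\kappa-\varepsilon},\qquad J_k\le t^{1-\varepsilon}\max\{1,t^\theta/\Gamma_k\}
\end{equation}
for a fixed $\varepsilon>0$ and all large $t$. Rounding the kept coefficients to $O(\log t)$ binary digits then costs another $t^{-r'}$ per level. Sorting them by level, sign and digit, we obtain a sum of $O(\log^2t)$ multiples of combs. These satisfy (\ref{cond}), since the normalizing factor of a hat is at most $4^{\Gamma_k}$. Lemma \ref{fit} then completes the proof, and it remains to achieve (\ref{need}).

If $\alpha\ge\beta$, we keep all $16k$ coefficients. Then (\ref{need}) holds because $r'/\alpha<1+\theta$ and $\Gamma_k=O(\log t)$.

If $\alpha<\beta$, write $k=t^y$ with $0<y\le r'/\alpha$. We keep the $J_k:=mj_k$ largest coefficients, where $m:=\lceil t^{(r'-\alpha y)/\beta}\rceil$. By Stechkin's inequality, the cost is at most
$$
J_k^{-\beta}\|c_k\|_q\le(mj_k)^{-\beta}k^{-\alpha}j_k^\beta\le t^{-r'} .
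$$
We have $\Gamma_k\asymp t^{\xi y}$ and $\xi y\le(\theta+\kappa)r'/R$, which gives the first part of (\ref{need}). Moreover,
$$
\frac{J_k}{\max\{1,t^\theta/\Gamma_k\}}\lesssim t^{\varphi(y)-(R-r')/\beta},\qquad\varphi(y):=\frac{R-\alpha y}\beta+y-\max\{\theta,\xi y\}.
$$
It is therefore enough to show that $\varphi\le1$ on $[0,R/\alpha]$. The function $\varphi$ increases on $[0,\theta/\xi]$ and is affine on $[\theta/\xi,R/\alpha]$, so only two points need to be checked. Since $R\le R_1$,
$$
\varphi(R/\alpha)=(R/\alpha-\theta-\kappa)_+\le1 .
$$
If $\xi=1$, then $\varphi(\theta/\xi)=(R-\theta\alpha)/\beta\le1$, since $R\le R_3$. If $\xi=\alpha(\theta+\kappa)/R$, then
$$
\varphi(\theta/\xi)=R\,\frac{\theta/\alpha+\kappa/\beta}{\theta+\kappa}-\theta\le1,
$$
since $R\le R_2$.
\end{pf}

\begin{remark}
For given $\alpha,\theta,\kappa$ and $p$, we have $R=R_1$ once $q$ is small enough. Thus, over all compact sets, the exponent in {\rm(\ref{PW})} is sharp already for ReLU. Over convex sets and tame activation functions, it is sharp exactly when $(1+\theta+\kappa)\alpha\le1-1/p$.
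\end{remark}

\begin{remark}
Theorems {\rm\ref{lower}} and {\rm\ref{upper}} determine the exponent of convergence, but not the logarithmic factors. For bounded activation functions such as $\tanh$, we have proved only the estimates from below.
\end{remark}

\end{document}
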